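\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbf V}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Strict Identifiability of the Blockwise Mixed Membership Model: Two Views per Block and the Exact Exceptional Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The blockwise mixed membership model (BM$^3$) divides categorical items into $B$ unknown blocks, each governed by one of $K$ extreme profiles. The strict identifiability theorem of Kang and Gu (2024) asks every block to contain three disjoint \emph{views}, meaning item sets whose conditional probability table has rank $K$. We weaken and correct this condition. (i) Two views per block identify the blocks, the tables and the Dirichlet parameter, unless $B=1$, or $B=2$ and $K$ is composite, or $(B,K)=(3,4)$. In each of these dimensions no number of views is enough, so the three-view theorem also fails there. (ii) For $K\ge3$, three full-rank items in three different blocks identify the whole model, however many blocks there are and however small they are. (iii) With time-invariant tables and nontrivial periods, the blocks and the Dirichlet concentration are identified without any rank condition, and the model is strictly identifiable if and only if an associated latent class model is. Throughout, every item is assumed to depend on the profile. No result assumes generic parameters.
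\end{abstract}

\section{Introduction}

\subsection{Background}

Mixed membership models describe a heterogeneous population through $K$ extreme profiles, to each of which a subject belongs in part \citep{woodbury1978,erosheva2007}. In the classical version every response draws its own profile, whereas in a latent class model a single draw serves all responses. The dimension-grouped model of \citet{gu2023} and its longitudinal extension, the BM$^3$ of \citet{kang2024}, lie between these two. The responses are divided into $B$ unknown blocks, and one profile is drawn per block. Kang and Gu interpret the estimated blocks as syndromes and periods of Parkinson's disease. Such an interpretation presupposes that the distribution of the data determines the blocks.

Call a set of items within one block a \emph{view} if its $K$ conditional distributions are linearly independent. Theorem 1 of \citet{kang2024} asserts that the blocks, the conditional probability tables and the Dirichlet parameter are strictly identifiable when each block is a union of three disjoint views and each item depends on the profile. The condition goes back to Theorem 2 of \citet{gu2023}. The number three comes from the uniqueness theorem of \citet{kruskal1977}, used in the manner of \citet{allman2009}. We know of no weaker condition in the literature for strict identifiability of all parameters of this model when the blocks are unknown.

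\subsection{Challenges in Identifying the Block Structure}

Three difficulties stand in the way of a weaker condition. First, a view usually consists of several items, and a competing model may scatter them over several of its own blocks. This cannot happen when the views are single items. In that setting \citet{gu2025} identifies the graph of a general latent bipartite model from two full-rank pure children per latent variable, using ranks of unfoldings; see also \citet{gu2022} for binary latent variables with two children. A single item, however, can be a view only if it has at least $K$ categories. We will see that scattering can produce true nonidentifiability.

Second, a small block cannot be identified on its own. It must borrow information from other blocks, and the strength of the link is governed by the unknown Dirichlet concentration $\alpha_0$. This link is well understood in latent Dirichlet allocation (LDA), where all items have the same table and each is known to be its own block. \citet{do2025} give an invertible correspondence between LDA and mixtures of products when $\alpha_0$ is known. \citet{jiang2026} identifies $\alpha_0$ from three words, for at least three linearly independent topics, through a commutativity restriction. Neither work has an unknown partition.

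Third, in longitudinal studies a symptom often has the same table at every visit, and repetition ought to be able to replace rank conditions. For LDA with distinct topics, \citet{nguyen2026} show that $2K$ words are sufficient and in general necessary. In the BM$^3$ one must also decide which symptoms share a block, and two symptoms in the same block can be uncorrelated.

\subsection{Our Contributions}

Our main result, Theorem \ref{thm:two}, lowers the requirement from three views per block to two, with no rank condition on the competing parameter. It also determines exactly the pairs $(B,K)$ for which a condition of this type can work. The exceptions are the evident case $B=1$, the case of two blocks with $K$ composite, and the isolated pair $(B,K)=(3,4)$. For these we give counterexamples with arbitrarily many views. The three-view theorem is therefore false as stated in these dimensions, and it is a special case of Theorem \ref{thm:two} in all others.

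Theorem \ref{thm:few} replaces conditions on every block by a condition on three or four views in total, provided the competing model does not scatter them. The proviso is automatic for single items. Theorem \ref{thm:time} gives a necessary and sufficient condition for the model with time-invariant tables.

Section 2 sets up the model, Section 3 states the results, and Section 4 gives the counterexamples. Section 5 discusses what remains open. Complete proofs are in the Supplementary Material at the end.

\section{Blockwise Mixed Membership Model}

\subsection{Notation and Setup}

Write $[M]=\{1,\dots,M\}$. An \emph{item} is a pair $i=(j,t)$ of a symptom $j\in[p]$ and a visit $t\in[T]$, with response $y_i\in[d_i]$. We consider one subject and omit the subject index. A parameter $\Theta=(\V,\Lambda,\alpha)$ consists of
\begin{itemize}
\item a partition $\V=\{S_1,\dots,S_B\}$ of the items into nonempty blocks;
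\item a $d_i\times K$ table $\Lambda_i$ for each item, whose columns $\lambda_{i,k}$ are probability vectors;
\item a vector $\alpha\in(0,\infty)^K$.
\end{itemize}
One draws $\pi\sim\text{Dirichlet}(\alpha)$ and then labels $z_1,\dots,z_B$ independently from $\pi$. Given $z=(z_1,\dots,z_B)$, the responses are independent, with $y_i\sim\lambda_{i,z_b}$ for $i\in S_b$. Let $P_\Theta$ be the resulting law of $y$. With $G$ symptom groups and $R$ periods, $B=GR$.

Put $\alpha_0=\sum_k\alpha_k$, $\nu=\alpha/\alpha_0$ and $\rho=1/(1+\alpha_0)$. Let $n(z)$ be the vector counting the occurrences of each profile in $z$, and let $(a)_m=a(a+1)\cdots(a+m-1)$. The labels have the strictly positive law
\begin{equation}\label{eq:phi}
\phi(z)=\frac{\prod_{k=1}^K(\alpha_k)_{n_k(z)}}{(\alpha_0)_B},\qquad z\in[K]^B.
\end{equation}
As in \citet{kang2024}, we impose the following on the true parameter.

\begin{assumption}\label{as:1}
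Every $\Lambda_i$ has at least two distinct columns. In particular, $K\ge2$.
\end{assumption}

An item violating this assumption is independent of everything else and can be moved freely between blocks.

\subsection{Key Notion of a View}

For a set $U$ of items in one block, the conditional probability table of $y_U$ is the Khatri--Rao product $\Lambda_U=\bigodot_{i\in U}\Lambda_i$, whose $k$th column is $\bigotimes_{i\in U}\lambda_{i,k}$. By convention $\Lambda_\emptyset$ is a row of ones.

\begin{definition}[View]
A set $U$ of items in one block is a view if $\rank\Lambda_U=K$. A view is indecomposable if it has no partition into nonempty sets $U_1,U_2$ with $\rank\Lambda_{U_1}\cdot\rank\Lambda_{U_2}=K$.
\end{definition}

Enlarging a view within its block gives a view. A single-item view is indecomposable. Under Assumption \ref{as:1}, every view is indecomposable when $K$ is prime.

\subsection{Time-Invariant Tables and Group-Specific Periods}

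Let $\mathcal L$ be the class of parameters of the following form. The tables satisfy $\Lambda_{(j,t)}=\Lambda_j$ for all $t$. The symptoms are partitioned into groups, and each group has its own partition of $[T]$ into at least $2$ and at most $T-1$ periods. A block is the product of a group with one of its periods. The numbers of groups, periods and profiles may vary over $\mathcal L$. For $1<R<T$, this class contains the model whose sampler is given in Section 4 of \citet{kang2024}. To $\Theta\in\mathcal L$ we associate the latent class distribution
\[
Q_\Theta=\sum_{k=1}^K\nu_k\,\mu_k^{\otimes T},\qquad \mu_k=\bigotimes_{j=1}^p\lambda_{j,k}.
\]

\section{Model Identifiability}

Quantities belonging to a competing parameter $\bar\Theta$ carry a bar. The competitor need not satisfy Assumption \ref{as:1} or any rank condition.

\begin{definition}[Strict Identifiability]
A parameter $\Theta$ is strictly identifiable in a class $\mathcal T$ if every $\bar\Theta\in\mathcal T$ with $P_{\bar\Theta}=P_\Theta$ equals $\Theta$ up to relabeling the blocks and applying one common permutation to the profiles.
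\end{definition}

Let $\mathcal T_{B,K}$ be the class of all parameters with at most $B$ blocks and at most $K$ profiles. It contains every competitor allowed in Definition 1 of \citet{kang2024}. Define the set of exceptional dimensions
\[
\mathcal E=\{(1,K):K\ge2\}\ \cup\ \{(2,K):K\text{ composite}\}\ \cup\ \{(3,4)\}.
\]

\begin{theorem}[Two Views per Block]\label{thm:two}
Let $\Theta$ satisfy Assumption \ref{as:1}, and suppose that each block is the union of two disjoint views.
\begin{itemize}
\item[(a)] If $(B,K)\notin\mathcal E$, then $\Theta$ is strictly identifiable in $\mathcal T_{B,K}$.
\item[(b)] The same holds for all $B\ge2$ and all $K$ if at least one of the $2B$ views is indecomposable.
\end{itemize}
Conversely, let $(B,K)\in\mathcal E$ and $m\ge1$. There are two parameters with $B$ blocks and $K$ profiles that have the same law and are not relabelings of each other. Both satisfy Assumption \ref{as:1}, and in both every block is the union of $m$ disjoint views.
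\end{theorem}

Merging two of three views shows that the hypothesis of \citet{kang2024} implies ours. With binary items, a block now needs $2\lceil\log_2K\rceil$ items instead of $3\lceil\log_2K\rceil$. In their illustration with four blocks of nine ternary items, three views can exist only for $K\le27$, while two can exist for $K\le81$. The dimensions of their data analysis, $(B,K)=(8,3)$, are not exceptional. Example \ref{ex:single} below shows that two views cannot in general be reduced to one.

The proof does not use Kruskal's theorem. If a competitor has different blocks, the intersections $S_b\cap\bar S_c$ form a $B\times B$ grid. For $B\ge3$ we show that both sets of latent labels must then be functions of one discrete array on this grid, with the true labels read along rows and the competing labels along columns. Both readings must have a law of the form \eqref{eq:phi}. A comparison of odds ratios rules this out except when $(B,K)=(3,4)$.

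The next result places no rank or size condition on most blocks, and no bound on the competitor's number of blocks.

\begin{theorem}[Three or Four Views in Total]\label{thm:few}
Let $\Theta$ satisfy Assumption \ref{as:1} with $K\ge3$. Suppose that there are either
\begin{itemize}
\item[(i)] three views lying in three different blocks, or
\item[(ii)] four disjoint views, two in one block and two in another.
\end{itemize}
Then $\Theta$ is strictly identifiable in the class of all parameters with at most $K$ profiles in which each of these item sets lies within a block. In particular, if these views are single items, then $\Theta$ is strictly identifiable among all parameters with at most $K$ profiles.
\end{theorem}

With eight blocks, three profiles and four response categories, three full-rank items thus replace twenty-four views. The number of blocks is identified too, and blocks may be singletons. The two patterns are the minimal ones. A family of disjoint views containing neither pattern has all but at most one of its members in the same block, and Example \ref{ex:single} shows that such a family does not suffice. The condition $K\ge3$ is also needed, since three binary items in three blocks with $K=2$ have eight parameters and seven degrees of freedom.

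\begin{theorem}[Exact Criterion for Time-Invariant Tables]\label{thm:time}
Let $\Theta,\bar\Theta\in\mathcal L$ have any numbers of profiles, and let $\Theta$ satisfy Assumption \ref{as:1}. Then
\[
P_\Theta=P_{\bar\Theta}\quad\Longleftrightarrow\quad \V=\bar\V,\quad \alpha_0=\bar\alpha_0\quad\text{and}\quad Q_\Theta=Q_{\bar\Theta}.
\]
Hence $\Theta$ is strictly identifiable among members of $\mathcal L$ with at most $K$ profiles if and only if $Q_\Theta$ determines $(\nu,\Lambda)$, up to relabeling, among latent class models with time-invariant tables and at most $K$ classes.
\end{theorem}

In particular, the symptom groups, the periods and $\alpha_0$ are determined even when the profiles are not, and even against competitors with too many profiles. Known results on mixtures now transfer directly.

\begin{corollary}\label{cor:time}
Let $\Theta\in\mathcal L$ satisfy Assumption \ref{as:1}. Suppose that $\mu_1,\dots,\mu_K$ are linearly independent, or that they are pairwise distinct and $T\ge2K-1$. Then $\Theta$ is strictly identifiable among members of $\mathcal L$ with at most $K$ profiles.
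\end{corollary}

\section{Nonidentifiable Examples}

We first prove the converse part of Theorem \ref{thm:two}. When $B=1$, the law does not depend on $\alpha_0$ once $\nu$ is fixed. The next two examples cover the rest of $\mathcal E$. Both use one period, $T=m$ visits, time-invariant tables, and $\alpha=(a,\dots,a)$ with any $a>0$. In both, each visit supplies one view of each block.

\begin{example}[Two blocks, composite $K$]\label{ex:cross}
Let $K=K_1K_2$ with $K_1,K_2\ge2$, and identify the profiles with $[K_1]\times[K_2]$. Take invertible positive stochastic matrices $M_1,M_2$ of orders $K_1,K_2$. Symptoms 1 and 3 report the first coordinate of their block's label through $M_1$. Symptoms 2 and 4 report the second coordinate through $M_2$. An odd and an even symptom together have table $M_1\otimes M_2$, which has rank $K$.

Here $\phi(z_1,z_2)\propto a+\mathbf 1\{z_1=z_2\}$. Exchanging the second coordinates of $z_1$ and $z_2$ preserves the event $\{z_1=z_2\}$, and hence preserves $\phi$. The groupings $\{1,2\},\{3,4\}$ and $\{1,4\},\{2,3\}$ therefore give the same law.
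\end{example}

\begin{example}[Three blocks, four profiles]\label{ex:hex}
Identify the profiles with $\mathbb F_2^2$, with nonzero vectors $v_1,v_2,v_3$. For a $3\times3$ binary array $\xi$ with zero diagonal, define row and column labels
\[
z_b=\sum_c\xi_{bc}v_c,\qquad \bar z_c=\sum_b\xi_{bc}v_b .
\]
Both $\xi\mapsto z$ and $\xi\mapsto\bar z$ are bijections onto $(\mathbb F_2^2)^3$, and transposition exchanges them. The three row labels are distinct exactly when
\[
\det(z_1+z_3,\,z_2+z_3)=\sum_{b<b'}\det(z_b,z_{b'})=\sum_{b<b'}\ \sum_{c\ne c'}\xi_{bc}\,\xi_{b'c'}
\]
equals one in $\mathbb F_2$. The last sum runs over unordered pairs of cells in different rows and different columns, so it is invariant under transposition. The row labels all coincide for exactly four arrays. These are the zero array and, for $r=1,2,3$, the array whose ones are the off-diagonal cells of row $r$ and column $r$. All four are symmetric. Thus $z$ and $\bar z$ always contain the same number of distinct labels. For three labels and symmetric $\alpha$, this number determines $\phi$, so $\phi(z)=\phi(\bar z)$.

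Now take six binary symptoms indexed by the off-diagonal cells. At each visit, symptom $(b,c)$ reports $\xi_{bc}$ with an independent error of probability $1/4$. Grouping the symptoms by rows and grouping them by columns give $\xi$ the same law, and so give the responses the same law.
\end{example}

These two examples also satisfy the hypothesis of Theorem 2 of \citet{gu2023}, so its conclusion about the grouping fails for them as well. They use special parameter values and do not contradict the generic identifiability theorems of either paper. They also show that the restriction on competitors in Theorem \ref{thm:few} cannot simply be deleted.

\begin{example}[A singleton beside one block]\label{ex:single}
Let $B=2$ and $S_2=\{i\}$, where $\Lambda_i$ has rank $K$ and $S_1$ contains any number of views. Put $M_s=sI+(1-s)\nu\mathbf 1^\top$, so that $M_sM_{s'}=M_{ss'}$. The table of $y_i$ given $z_1$ is $\Lambda_iM_\rho$. Keep $\nu$ fixed, choose $\bar\rho\in(\rho,1)$, and set $\bar\Lambda_i=\Lambda_iM_{\rho/\bar\rho}$. This changes $\alpha_0$ and $\Lambda_i$ but not the law of $y$.
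\end{example}

\section{Discussion}

Two views per block identify the BM$^3$ in every dimension where any number of views can. In the exceptional dimensions with $B\ge2$, the obstruction is that the profiles factor into parts which can be reassembled across blocks. One indecomposable view removes it. Much less is needed when a few items have full rank or when the tables do not change over time.

Some questions are not settled here. First, Theorem \ref{thm:two}, like the theorem it improves, bounds the competitor's number of blocks by $B$, while Theorem \ref{thm:few} requires views with several items to stay intact. We do not know a condition on a bounded number of such views that needs neither restriction. Second, our proofs use the Dirichlet law, and other membership distributions may have other exceptional dimensions. Third, we have not treated periods that vary across latent subpopulations, which are also outside the theorems of \citet{kang2024}.

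\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Preliminaries}

We regard vectors in $\R^K$ as functions on $[K]$ and multiply them pointwise. Let $\delta_l$ be the indicator of $l$, and write $\nu(f)=\sum_k\nu_kf(k)$. The product of two subspaces is the span of the products of their elements.

A \emph{statistic of $U$} is a real function of $y_U$. Given $z$, statistics of disjoint sets are independent. For $U\subseteq S_b$, let $F(U)\subseteq\R^K$ be the space of conditional means $\E[u\mid z_b=\cdot\,]$ of statistics $u$ of $U$. This is the row space of $\Lambda_U$. It contains the constants, and $F(U_1\cup U_2)=F(U_1)F(U_2)$ for disjoint subsets of a block. A set $U$ is a view exactly when $F(U)=\R^K$. Under Assumption \ref{as:1}, $\dim F(U)\ge2$ for nonempty $U$.

We use two standard properties of \eqref{eq:phi}. First, given the values $x$ of some labels, the remaining labels have a law of the same form with parameter
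\[
\beta_x=\alpha+n(x).
\]
Second, for $I\subseteq[B]$ and $f_b\in\R^K$,
\begin{equation}\label{eq:mom}
\E\prod_{b\in I}f_b(z_b)=\frac1{(\alpha_0)_{|I|}}\sum_{\mathcal P}\ \prod_{C\in\mathcal P}\Big\{\alpha_0\,(|C|-1)!\ \nu\Big(\prod_{b\in C}f_b\Big)\Big\},
\end{equation}
where $\mathcal P$ ranges over the set partitions of $I$; see \citet[Lemma 1]{do2025}. In particular,
\begin{equation}\label{eq:two}
\E[f(z_1)g(z_2)]=\rho\,\nu(fg)+(1-\rho)\,\nu(f)\nu(g).
\end{equation}

\subsection{Proof of Theorem \ref{thm:two}}

The converse was proved in Section 4. Let $B\ge2$, and let $\bar\Theta\in\mathcal T_{B,K}$ satisfy $P_{\bar\Theta}=P_\Theta$. Write $S_b=A_b\cup A'_b$ for the two views, and put $A=\bigcup_bA_b$ and $A'=\bigcup_bA'_b$. Define
\[
A_{bc}=A_b\cap\bar S_c,\qquad F_{bc}=F(A_{bc}),\qquad \bar F_{bc}=\bar F(A_{bc}),\qquad H_{bc}=F(A_b\setminus\bar S_c),
\]
and $w_{bc}=\dim F_{bc}$. Primed symbols denote the same objects for $A'$.

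\begin{lemma}\label{lem:rank}
We have $\bar B=B$ and $\bar K=K$. The parameter $\bar\Theta$ satisfies Assumption \ref{as:1}, and $A\cap\bar S_c$ and $A'\cap\bar S_c$ are views for $\bar\Theta$. For every statistic $u$ of $A$, and every statistic $u$ of $A'$,
\begin{equation}\label{eq:null}
\E[u\mid z]\equiv0\quad\Longleftrightarrow\quad\bE[u\mid\bar z]\equiv0 .
\end{equation}
Moreover $\dim\bar F_{bc}=w_{bc}$, and
\begin{equation}\label{eq:prod}
\prod_cw_{bc}=K\ \text{ for all }b,\qquad \prod_bw_{bc}=K\ \text{ for all }c.
\end{equation}
\end{lemma}

\begin{proof}
With a fixed ordering of response patterns, the joint probability table of $(y_A,y_{A'})$ is
\[
L\diag(\phi)L'^\top=\bar L\diag(\bar\phi)\bar L'^\top,\qquad L=\bigotimes_b\Lambda_{A_b},\quad \bar L=\bigotimes_c\bar\Lambda_{A\cap\bar S_c}.
\]
The left side has rank $K^B$, and $\bar L,\bar L'$ have $\bar K^{\bar B}\le K^B$ columns. Hence $\bar B=B$, $\bar K=K$, and $\bar L,\bar L'$ and their Kronecker factors have full column rank. Both $L$ and $\bar L$ have the same column space as the joint table. This is \eqref{eq:null} for $A$, and transposition gives it for $A'$.

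For $U\subseteq A$, the two conditional mean maps on statistics of $U$ have the same kernel, and so the same rank. Taking $U=A_{bc}$ gives $\dim\bar F_{bc}=w_{bc}$. Taking $U=A_b$ and $U=A\cap\bar S_c$ gives \eqref{eq:prod}. Taking single items in $A$ or $A'$ gives Assumption \ref{as:1} for $\bar\Theta$.
\end{proof}

The setting is now symmetric in $\Theta$ and $\bar\Theta$, as well as in $A$ and $A'$. The multiplication map $\bigotimes_cF_{bc}\to F(A_b)=\R^K$ is onto, so by \eqref{eq:prod} it is an isomorphism. So is $F_{bc}\otimes H_{bc}\to\R^K$. Consequently, for nonzero $f,g\in F_{bc}$,
\begin{equation}\label{eq:disj}
\dim(fH_{bc})=K/w_{bc},\qquad fH_{bc}\cap gH_{bc}\ne\{0\}\ \Longrightarrow\ f\propto g .
\end{equation}

Fix $c$. For $k\in[K]$, choose a statistic $\chi_{ck}$ of $A\cap\bar S_c$ with $\bE[\chi_{ck}\mid\bar z]=\delta_k(\bar z_c)$, and put
\[
e_k(z)=\E[\chi_{ck}\mid z].
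\]
By \eqref{eq:null} and \eqref{eq:prod}, the functions $e_1,\dots,e_K$ sum to one and form a basis of $\bigotimes_bF_{bc}$, viewed as a space of functions on $[K]^B$. A \emph{slice in direction $b$} is a function $e_k(\cdot,x)\in F_{bc}$ obtained by fixing the labels other than $z_b$ at values $x$.

\begin{lemma}\label{lem:slice}
We have $w_{bc}=w'_{bc}$ for all $b,c$. For fixed $c$ and each $b,k$, there is a subspace $W_{bk}\subseteq\R^K$ such that every nonzero slice in direction $b$ satisfies
\begin{equation}\label{eq:slice}
\beta_x\,e_k(\cdot,x)\,H_{bc}=W_{bk}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the statistics $u$ of $A'_{bc}$ with $\bE[u\mid\bar z_c=k]=0$. They form a hyperplane that contains the common kernel in \eqref{eq:null}. Their conditional means under $\Theta$ therefore form a hyperplane $N$ of $F'_{bc}$. Let $W_{bk}$ be the Euclidean orthogonal complement of $NH'_{bc}$. Its dimension is
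\[
K-(w'_{bc}-1)K/w'_{bc}=K/w'_{bc}.
\]

Take such a $u$, a statistic $v$ of $A_b\setminus\bar S_c$, and a statistic $v'$ of $A'_b\setminus\bar S_c$. Let $g\in N$, $h\in H_{bc}$ and $h'\in H'_{bc}$ be their conditional means under $\Theta$. Since every $A'_a$ is a view, there is a statistic $q$ of $A'\setminus A'_b$ with $\E[q\mid z]=\mathbf 1\{z_{-b}=x\}$. The five statistics $\chi_{ck},u,v,v',q$ involve disjoint sets of items. Under $\bar\Theta$ their product has mean zero, because $\delta_k(\bar z_c)\bE[u\mid\bar z_c]\equiv0$. Computing the same mean under $\Theta$, and using $\phi(l,x)\propto\beta_x(l)$, gives
\[
\sum_l\beta_x(l)\,e_k(l,x)\,h(l)\,g(l)\,h'(l)=0 .
\]
So the left side of \eqref{eq:slice} is contained in $W_{bk}$. Since $e_k\ne0$, a nonzero slice exists, and \eqref{eq:disj} gives $K/w_{bc}\le K/w'_{bc}$. Exchanging $A$ and $A'$ gives the reverse inequality. The inclusion is thus an equality for every nonzero slice.
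\end{proof}

Arrange the pairs $(b,c)$ in a grid with rows $b$ and columns $c$. Call a cell \emph{occupied} if $S_b\cap\bar S_c\neq\emptyset$, and \emph{empty} otherwise. By Lemma \ref{lem:slice}, a cell is occupied exactly when $w_{bc}\ge2$. Call a row or column \emph{split} if it has at least two occupied cells. By \eqref{eq:prod}, the row of an occupied cell is split if and only if $w_{bc}<K$, if and only if its column is split. The two partitions agree exactly when no row is split.

\begin{lemma}\label{lem:unsplit}
If column $c$ is not split and $(b,c)$ is its occupied cell, then $e_k(z)=\delta_{\sigma_c(k)}(z_b)$ for a permutation $\sigma_c$ of $[K]$.
\end{lemma}

\begin{proof}
Here $e_k(z)=f(z_b)$ for some $f\ne0$, and $H_{bc}$ consists of the constants. By \eqref{eq:slice}, the vectors $\beta_xf$ are proportional for all $x$. For $l\ne l'$, the ratio $\beta_x(l)/\beta_x(l')$ varies with $x$, since $B\ge2$. So $f$ is supported on one point. The claim follows because the $e_k$ are linearly independent and sum to one.
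\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:array}
Let $B\ge3$. There are bijections $\tau_b:\prod_c[w_{bc}]\to[K]$ and $\bar\tau_c:\prod_b[w_{bc}]\to[K]$ such that every array $\xi\in\prod_{b,c}[w_{bc}]$ satisfies
\begin{equation}\label{eq:array}
\phi\big(\tau_1(\xi_{1\cdot}),\dots,\tau_B(\xi_{B\cdot})\big)=\bar\phi\big(\bar\tau_1(\xi_{\cdot1}),\dots,\bar\tau_B(\xi_{\cdot B})\big).
\end{equation}
\end{lemma}

\begin{proof}
In Steps 1 and 2 we fix a split column $c$ and write $F_b,H_b$ for $F_{bc},H_{bc}$. Then $\dim H_b\ge2$ for every $b$.

\medskip\noindent\emph{Step 1: each $e_k$ is a product function.}
Let $\Omega_{bk}$ be the union of the supports of the vectors in $W_{bk}$. Then $|\Omega_{bk}|\ge\dim W_{bk}\ge2$. Since $1\in H_b$, equation \eqref{eq:slice} shows that every nonzero slice in direction $b$ has support exactly $\Omega_{bk}$. Changing one coordinate at a time, we see that the support of $e_k$ is the box $\prod_b\Omega_{bk}$.

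Let $f$ and $\tilde f$ be nonzero slices in direction $b$, taken at $x$ and $\tilde x$. Suppose that $x$ and $\tilde x$ differ in just one coordinate, which is $l$ in $x$ and $l'$ in $\tilde x$. By \eqref{eq:slice}, $\tilde fH_b=DfH_b$ with $D=\beta_x/\beta_{\tilde x}$. Here $D(l)>1$, $D(l')<1$, and $D=1$ elsewhere. This has two consequences.
\begin{itemize}
\item[(I)] If $\tilde f\propto f$ and $l\in\Omega_{bk}$, then $\delta_l\in fH_b$. Indeed, $fH_b$ is invariant under multiplication by $D$, and hence by $\delta_l$, which is a polynomial in $D$. It therefore contains $\delta_lf=f(l)\delta_l$.
\item[(II)] If $\tilde f\not\propto f$, then $\dim H_b\le2$. Indeed, an element of $fH_b$ that vanishes at $l$ and $l'$ is fixed by $D$. It then lies in $\tilde fH_b$, and so is zero by \eqref{eq:disj}.
\end{itemize}

Suppose first that all cells of column $c$ are occupied. Then $\dim H_b\ge2^{B-1}\ge4$ by \eqref{eq:prod}. By (II), moving through the box one coordinate at a time, all nonzero slices in a given direction are proportional.

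Suppose instead that some cell $(a,c)$ is empty. Then $e_k$ does not depend on $z_a$, and the slices in direction $a$ are constant. Let $b\ne a$ and $l\in\Omega_{bk}$. Applying (I) with the $a$th coordinate changed from $l$ to another value gives $\delta_l\in fH_b$ for every nonzero slice $f$ in direction $b$. These slices are therefore proportional by \eqref{eq:disj}.

In both cases $e_k(z)=\prod_bf_{bk}(z_b)$, where $f_{bk}\in F_b$ has support $\Omega_{bk}$. Since $|\Omega_{ak}|\ge2$ for every $a$, statement (I) now gives
\begin{equation}\label{eq:star}
a\ne b\ \text{ and }\ f_{ak}(l)\,f_{bk}(l)\ne0\quad\Longrightarrow\quad\delta_l\in f_{bk}H_b .
\end{equation}

\medskip\noindent\emph{Step 2: each $F_b$ is spanned by the indicators of a partition of $[K]$.}
Let $l\in[K]$. Since $\sum_ke_k=1$, there is a $k$ with $e_k(l,\dots,l)\ne0$. For this $k$ and every $b$, put $g_{bl}=f_{bk}/f_{bk}(l)$. Then $g_{bl}(l)=1$, and $\delta_l\in g_{bl}H_b$ by \eqref{eq:star}. Define a nonzero operator on $F_b$ by
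\[
\Pi_{bl}f=f(l)\,g_{bl},
\]
and let it act on the $b$th factor of $\bigotimes_bF_b$.

Let $a\ne b$ and let $k$ be arbitrary. If $f_{ak}(l)f_{bk}(l)=0$, then $\Pi_{al}\Pi_{bl}e_k=0$. Otherwise \eqref{eq:star} and \eqref{eq:disj} give $f_{ak}\propto g_{al}$ and $f_{bk}\propto g_{bl}$, so $\Pi_{al}\Pi_{bl}e_k=e_k$. All the operators $\Pi_{al}\Pi_{bl}$ with $a\ne b$ are thus diagonal in the basis $(e_k)$, and they commute.

Given $b$, use $B\ge3$ to choose distinct $a,a'$ different from $b$. The commutator of $\Pi_{al}\Pi_{bl}$ and $\Pi_{a'm}\Pi_{bm}$ is the tensor product of $\Pi_{al}$, $\Pi_{a'm}$, the commutator of $\Pi_{bl}$ and $\Pi_{bm}$, and identity maps. Hence $\Pi_{bl}$ and $\Pi_{bm}$ commute for all $l,m$. That is,
\[
f(m)\,g_{bm}(l)\,g_{bl}=f(l)\,g_{bl}(m)\,g_{bm}\qquad\text{for all }f\in F_b .
\]
Taking $f=1$ gives $g_{bm}(l)g_{bl}=g_{bl}(m)g_{bm}$. Substituting this back gives
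\[
\{f(m)-f(l)\}\,g_{bl}(m)=0\qquad\text{for all }f\in F_b.
\]
Write $l\sim m$ if all functions in $F_b$ agree at $l$ and $m$. We have shown that $g_{bl}$ vanishes off the class of $l$, and on that class it equals $g_{bl}(l)=1$. So the class indicators belong to $F_b$, and they form a basis of it. We call them the \emph{atoms} of $F_b$. By construction, each atom is proportional to some $f_{bk}$.

\medskip\noindent\emph{Step 3: the atoms of the two models correspond.}
In a column that is not split, each $F_{bc}$ is either $\R^K$ or the constants, so it too has a basis of atoms. By symmetry, so does every $\bar F_{bc}$. Since multiplication $\bigotimes_cF_{bc}\to\R^K$ is an isomorphism, the $K$ products of atoms along row $b$ are nonzero indicators with disjoint supports. They are therefore $\delta_1,\dots,\delta_K$. The same holds for products of atoms of the $\bar F_{bc}$ along a column.

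By \eqref{eq:null}, the rule $\bE[u\mid\bar z_c]\mapsto\E[u\mid z_b]$, for statistics $u$ of $A_{bc}$, defines an isomorphism $\bar F_{bc}\to F_{bc}$ that fixes $1$. We claim that it carries atoms to atoms. This is trivial for empty cells, and it is Lemma \ref{lem:unsplit} for the occupied cell of a column that is not split. In a split column, $\delta_k$ is a product of atoms of the $\bar F_{bc}$, so by \eqref{eq:null} the function $e_k$ is the tensor product of their images. Every $f_{bk}$, and hence every atom of $F_{bc}$, is thus proportional to the image of an atom. The atoms and the images are two bases that each sum to $1$, so they coincide.

Number the corresponding atoms by $r\in[w_{bc}]$. Choose a statistic $u_{bc,r}$ of $A_{bc}$ whose conditional mean is the $r$th atom under both models. Let $\tau_b$ and $\bar\tau_c$ send a tuple of atoms to the point that supports their product. The two sides of \eqref{eq:array} are then the expectations of $\prod_{b,c}u_{bc,\xi_{bc}}$ under $\Theta$ and under $\bar\Theta$.
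\end{proof}

\begin{lemma}\label{lem:comb}
If $B\ge3$ and some row is split, then all rows are split and $(B,K)=(3,4)$.
\end{lemma}

\begin{proof}
Take occupied cells $(b,c)$ and $(b',c')$ with $b\ne b'$ and $c\ne c'$. Let each of these two entries of $\xi$ range over two chosen values, and freeze all other entries. The label of row $b$ runs through a pair $Y=\{l,l'\}$, and that of row $b'$ through a pair $Y'=\{m,m'\}$. Let $\beta$ be $\alpha$ plus the counts of the other row labels. As a function of the two varying labels $s,t$, the left side of \eqref{eq:array} is proportional to $\beta(s)\beta(t)r_{st}$, where $r_{st}=1+\mathbf 1\{s=t\}/\beta(s)$. The resulting $2\times2$ table has odds ratio
\[
\frac{r_{lm}\,r_{l'm'}}{r_{lm'}\,r_{l'm}}.
\]
This equals one if $Y$ and $Y'$ are disjoint. If they meet, order them so that $l=m$; then the denominator is one and the numerator exceeds one. So the odds ratio is one exactly when $Y\cap Y'=\emptyset$.

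By \eqref{eq:array}, the same criterion holds for the two pairs of column labels, and these involve only columns $c$ and $c'$. Therefore
\begin{equation}\label{eq:rule}
\text{whether $Y$ meets $Y'$ does not depend on the entries outside columns $c$ and $c'$.}
\end{equation}

\emph{All rows are split.} Suppose that row $b$ is split and row $b'$ is not. Let $(b',c')$ and $(b,c)$ be occupied. The cell $(b,c')$ is empty, so $c\ne c'$. Since $w_{b'c'}=K$, we can arrange that $Y'=Y$. Changing another occupied entry of row $b$ replaces $Y$ by a disjoint pair, contrary to \eqref{eq:rule}. Hence all rows are split, and so are all columns.

\emph{Reduction to $K=4$ or $K=8$.} Let $(b,c)$ be occupied and let $c'\ne c$. Column $c'$ has an occupied cell $(b',c')$ with $b'\ne b$. Start from an array in which rows $b$ and $b'$ have the same label, and include its entries among the chosen values, so that $Y$ meets $Y'$. As the entries of row $b$ outside columns $c,c'$ vary, $Y$ runs through $K/(w_{bc}w_{bc'})$ disjoint pairs. By \eqref{eq:rule}, each of them meets the fixed pair $Y'$. Thus
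\[
K\le2\,w_{bc}\,w_{bc'} .
\]
If row $b$ has an empty cell, each of its occupied cells therefore has $w_{bc}\ge K/2$. There are at least two such cells, so \eqref{eq:prod} forces $K=4$. If row $b$ has no empty cell, any $B-2$ of its numbers $w_{bc}$ have product at most $2$. Then $B=3$, all three numbers equal $2$, and $K=8$. It remains to exclude two cases.

\emph{The case $K=4$, $B\ge4$.} Every row and column has exactly two occupied cells, both binary. Row $b$ shares an occupied column with at most two other rows, so some row $b'$ shares none with it. Flipping an occupied entry of a row acts on the four labels as an involution without fixed points. The two entries of a row give different involutions, and only three such involutions exist. So some occupied cells $(b,c)$ and $(b',c')$ give the same one. Then $Y=Y'$ for one value of the other occupied entry of row $b$, and $Y\cap Y'=\emptyset$ for its other value. That entry lies outside columns $c,c'$, which contradicts \eqref{eq:rule}.

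\emph{The case $K=8$, $B=3$, all $w_{bc}=2$.} Use $\tau_1$ to write each label as three bits. Fix a label $l$ and a column $c'$, and let $c,c''$ be the other columns. Give rows 1 and 2 the label $l$, and let $l'$ be the label of row 2 after entry $(2,c')$ is flipped. Apply \eqref{eq:rule} to the cells $(1,c)$ and $(2,c')$, with $Y'=\{l,l'\}$. After entry $(1,c'')$ is flipped, $Y$ no longer contains $l$, so it contains $l'$. Thus $l'$ agrees with $l$ in bit $c'$ and differs from it in bit $c''$. Exchanging $c$ and $c''$ shows that it also differs in bit $c$. So every flip in row 2 preserves the parity of the three bits. This is impossible, because flips in row 2 connect all eight labels.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:two}]
Suppose that row $b$ is split and $(b,c)$ is occupied. Then $A_{bc}$ and $A_b\setminus\bar S_c$ are nonempty, and their tables have ranks $w_{bc}$ and $K/w_{bc}$. So $A_b$ is decomposable, and likewise $A'_b$.

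Under the hypothesis of (b), some row is therefore not split. If $B\ge3$, Lemma \ref{lem:comb} shows that no row is split. If $B=2$, the column of that row's occupied cell is not split, so the other row also has only one occupied cell. Under the hypothesis of (a), either $B=2$ and $K$ is prime, which is a case of (b), or $B\ge3$ and Lemma \ref{lem:comb} excludes split rows. In every case the partitions agree, and we relabel so that $\bar S_b=S_b$.

By Lemma \ref{lem:unsplit}, $\chi_{bk}$ has conditional mean $\delta_k(\bar z_b)$ under $\bar\Theta$ and $\delta_{\sigma_b(k)}(z_b)$ under $\Theta$. Taking means gives $\bar\nu_k=\nu_{\sigma_b(k)}$. Moreover,
\[
\bE[u\mid\bar z_b=k]=\E[u\mid z_b=\sigma_b(k)]
\]
for every statistic $u$ of $A_b$ or of $A'_b$. For $A_b$, apply \eqref{eq:null} to $u-\sum_k\bE[u\mid\bar z_b=k]\chi_{bk}$. For $A'_b$, take the mean of $\chi_{bk}u$. Hence $\bar\lambda_{i,k}=\lambda_{i,\sigma_b(k)}$ for all $i\in S_b$.

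Finally, for $a\ne b$, compute the mean of $\chi_{ak}\chi_{bl}/(\bar\nu_k\bar\nu_l)$ in both models using \eqref{eq:two}:
\[
1-\bar\rho+\bar\rho\,\frac{\mathbf 1\{k=l\}}{\bar\nu_k}=1-\rho+\rho\,\frac{\mathbf 1\{\sigma_a(k)=\sigma_b(l)\}}{\bar\nu_k}.
\]
Each side exceeds one exactly when its indicator equals one. So $\sigma_a=\sigma_b$, and taking $k\ne l$ gives $\bar\rho=\rho$. A single permutation thus carries $(\Lambda,\alpha)$ to $(\bar\Lambda,\bar\alpha)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:few}}

Let $U_1,U_2,\dots$ be the three or four views, and let $\bar\Theta$ be an admissible competitor with the same law.

\medskip\noindent\emph{Step 1: second moments.}
For $r\ne s$, the joint table of $(y_{U_r},y_{U_s})$ is $\Lambda_{U_r}N\Lambda_{U_s}^\top$, where $N$ is $\diag(\nu)$ or $\rho\diag(\nu)+(1-\rho)\nu\nu^\top$. Both matrices are positive definite, so the table has rank $K$. It has a factorization of the same kind under $\bar\Theta$. Hence $\bar K=K$, and $\bar\Lambda_{U_r}$ has the same column space as $\Lambda_{U_r}$.

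There is therefore an isomorphism $T_r$ of $\R^K$ that sends the conditional mean of a statistic of $U_r$ under $\Theta$ to its conditional mean under $\bar\Theta$. It satisfies $T_r1=1$ and $\bar\nu(T_rf)=\nu(f)$. Restrict $T_r$ to a map from $\mathcal C=\{f:\nu(f)=0\}$ onto the corresponding space $\bar{\mathcal C}$. Equip these spaces with the inner products $\nu(fg)$ and $\bar\nu(fg)$.

Put $a_{rs}=1$ if $U_r$ and $U_s$ share a block, and $a_{rs}=\rho$ otherwise. By \eqref{eq:two},
\[
a_{rs}\,\nu(fg)=\bar a_{rs}\,\bar\nu(T_rf\cdot T_sg),\qquad f,g\in\mathcal C,\quad r\ne s.
\]
Thus $T_r$ is a positive multiple of the inverse adjoint of $T_s$. Since there are at least three views, the $T_r$ are positive multiples of one another. It follows that $T_r=\kappa_rO$ for a single isometry $O$, where $\kappa_r>0$ and
\begin{equation}\label{eq:kappa}
\kappa_r\kappa_s=a_{rs}/\bar a_{rs},\qquad r\neq s .
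\end{equation}

\medskip\noindent\emph{Step 2: third moments.}
Take statistics of three distinct views $U_r,U_s,U_t$ with conditional means $f,g,h\in\mathcal C$. By \eqref{eq:mom}, their product has mean $\gamma_{rst}(a_{rs}a_{rt}a_{st})^{1/2}\,\nu(fgh)$, where
\[
\gamma_{rst}=\begin{cases}2\sqrt\rho/(1+\rho)&\text{if the views lie in three different blocks,}\\ 1&\text{otherwise.}\end{cases}
\]
Comparing the two models and using \eqref{eq:kappa}, we obtain
\begin{equation}\label{eq:third}
\gamma_{rst}\,\nu(fgh)=\bar\gamma_{rst}\,\bar\nu(Of\cdot Og\cdot Oh).
\end{equation}
Let $h_1,\dots,h_{K-1}$ be an orthonormal basis of $\mathcal C$, and recall that $K-1\ge2$. Parseval's identity in the basis $1,h_1,\dots,h_{K-1}$ gives
\[
\sum_{q=1}^{K-1}\big\{\nu(h_1h_2h_q)^2-\nu(h_1^2h_q)\,\nu(h_2^2h_q)\big\}=\nu(h_1^2h_2^2)-\{\nu(h_1^2h_2^2)-1\}=1.
\]
This identity is a scalar form of the commutativity restriction that \citet{jiang2026} uses for LDA. It also holds for $\bar\nu$ and the basis $(Oh_q)$. By \eqref{eq:third}, $\gamma_{rst}=\bar\gamma_{rst}$.

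\medskip\noindent\emph{Step 3: the views and $\alpha$.}
The function $2\sqrt\rho/(1+\rho)$ is strictly increasing and less than one on $(0,1)$. In case (i), the three views thus lie in different blocks of $\bar\Theta$, and $\bar\rho=\rho$.

In case (ii), let $U_1,U_2$ share one block and $U_3,U_4$ another. Every $\bar\gamma_{rst}$ equals one, so the views occupy at most two blocks of $\bar\Theta$. By \eqref{eq:kappa}, the tetrad ratio familiar from factor analysis is the same in both models:
\[
\frac{\bar a_{13}\,\bar a_{24}}{\bar a_{12}\,\bar a_{34}}=\frac{a_{13}\,a_{24}}{a_{12}\,a_{34}}=\rho^2<1.
\]
The left side is $\bar\rho^{\,2}$ for the grouping $\{1,2\},\{3,4\}$ and $\bar\rho^{\,-2}$ for $\{1,3\},\{2,4\}$. It is $1$ for every other grouping into at most two blocks. So the views are grouped in the same way in both models, and $\bar\rho=\rho$.

In both cases all $\kappa_r$ equal one. Extend $O$ by $O1=1$. By \eqref{eq:third} and Step 1, $\nu(fgh)=\bar\nu(Of\cdot Og\cdot Oh)$ for all $f,g,h\in\R^K$. Since $O$ is an isometry, also $\nu(fgh)=\bar\nu(O(fg)\cdot Oh)$. Hence $O(fg)=Of\cdot Og$. The $O\delta_k$ are then $K$ nonzero indicators with disjoint supports, so $O$ permutes coordinates. After relabeling the profiles, $\bar\alpha=\alpha$ and $\bar\Lambda_{U_r}=\Lambda_{U_r}$ for every $r$. Marginalizing gives equality of the tables of the individual items in the views.

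\medskip\noindent\emph{Step 4: the remaining items.}
Let $I$ index the blocks that contain the views, numbered alike in both models, and let $m=|I|\ge2$. For each $x\in[K]^I$, one statistic of the views has conditional mean $\mathbf 1\{z_I=x\}$ under $\Theta$ and $\mathbf 1\{\bar z_I=x\}$ under $\bar\Theta$. The conditional law of the remaining items given these labels is therefore the same in both models.

Let $u$ be a statistic of a remaining item $i$ with mean zero, and let $f\in\mathcal C$ be its conditional mean given its own label. Then
\[
\E[u\mid z_I=x]=\begin{cases}f(x_b)&\text{if }i\in S_b\text{ with }b\in I,\\[2pt] \sum_{b\in I}f(x_b)/(\alpha_0+m)&\text{otherwise.}\end{cases}
\]
The analogous formula holds under $\bar\Theta$, with $\bar f$. By Assumption \ref{as:1}, we can choose $u$ with $f\ne0$, and then $\bar f\ne0$ too. The displayed function depends on exactly the coordinate $b$ in the first case, and on all $m$ coordinates in the second. So the two models agree on which of the blocks in $I$, if any, contains $i$. The formula then gives $\bar f=f$ for every $u$, so $\bar\Lambda_i=\Lambda_i$.

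It remains to consider two items outside the blocks in $I$. Choose statistics of them with nonconstant conditional means $f$ and $g$, and put $q_x=\beta_x/(\alpha_0+m)$. Given $z_I=x$, their covariance is $\Cov_{q_x}(f,g)$ if the items share a block, and $\Cov_{q_x}(f,g)/(\alpha_0+m+1)$ otherwise. It suffices to find an $x$ with $\Cov_{q_x}(f,g)\ne0$.

There are $k,l$ with $f(k)\ne f(l)$ and $g(k)\ne g(l)$. To see this, take a pair separated by $f$. If $g$ agrees on it, take a point where $g$ has another value; $f$ separates this point from one member of the pair. Now let $x$ contain $s$ copies of $k$ and $m-s$ copies of $l$. Then $\Cov_{q_x}(f,g)$ is a quadratic in $s$ with leading coefficient
\[
-\{f(k)-f(l)\}\{g(k)-g(l)\}/(\alpha_0+m)^2\ne0 .
\]
It cannot vanish at all of $s=0,1,2$. Hence $\bar\V=\V$. \qed

\subsection{Proofs of Theorem \ref{thm:time} and Corollary \ref{cor:time}}

In Steps 1 and 2 we suppose that $P_\Theta=P_{\bar\Theta}$.

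\medskip\noindent\emph{Step 1: the periods and $\alpha_0$.}
For a symptom $j$, choose a function $u$ such that $u_t=u(y_{(j,t)})$ has mean zero and conditional mean $f\ne0$. Let $\bar f$ be its conditional mean under $\bar\Theta$. For $t\ne t'$, $\E[u_tu_{t'}]$ equals $\nu(f^2)>0$ if the two visits lie in the same period, and $\rho\,\nu(f^2)$ otherwise. The same holds with bars. By the definition of $\mathcal L$, both cases occur in each model. Hence $\bar\nu(\bar f^2)=\nu(f^2)$, $\bar\rho=\rho$, and symptom $j$ has the same periods in both models. In particular, $\bar\Theta$ satisfies Assumption \ref{as:1}.

\medskip\noindent\emph{Step 2: the groups.}
Suppose that symptoms $j\ne j'$ share a group in one model but not in the other. By symmetry we may assume that they share one under $\Theta$. Choose $u,f,\bar f$ for $j$ and $v,g,\bar g$ for $j'$ as in Step 1. The two symptoms have the same periods in both models. Take visits $t\ne t'$ in one period and $s$ in another.

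Under $\Theta$, we have $\E[u_tv_t]=\nu(fg)$ and $\E[u_tv_s]=\rho\,\nu(fg)$. Under $\bar\Theta$, both equal $\rho\,\bar\nu(\bar f\bar g)$. So $\nu(fg)=\bar\nu(\bar f\bar g)=0$. Now consider
\[
m_1=\E[u_tu_{t'}v_tv_s],\qquad m_2=\E[u_tu_sv_tv_s].
\]
Under $\Theta$, equation \eqref{eq:two} gives $m_1=m_2=\rho\,\nu(f^2g^2)$. Under $\bar\Theta$, the first product involves three blocks and the second involves four. Put $X=\bar\nu(\bar f^2\bar g^2)\ge0$ and $Y=\bar\nu(\bar f^2)\bar\nu(\bar g^2)>0$. Then \eqref{eq:mom} gives
\[
m_1=\frac{2X+\alpha_0Y}{(\alpha_0+1)(\alpha_0+2)},\qquad m_2=\frac{6X+\alpha_0Y}{(\alpha_0+1)(\alpha_0+2)(\alpha_0+3)}.
\]
Thus $m_1-m_2=\alpha_0\{2X+(\alpha_0+2)Y\}/(\alpha_0+1)_3>0$, a contradiction. Hence $\bar\V=\V$.

\medskip\noindent\emph{Step 3: reduction to the latent class model.}
This step is the correspondence of \citet{do2025}, applied to blocks in place of words. Fix $\V$ and $\alpha_0$. In \eqref{eq:mom}, let $f_b(k)$ be the probability of a given response pattern on $S_b$ under profile $k$. The left side is a marginal probability of $P_\Theta$ on the blocks in $I$. Each factor $\nu(\prod_{b\in C}f_b)$ is a marginal probability of $Q_\Theta$. The coefficients involve only $\alpha_0$, so $Q_\Theta$ determines $P_\Theta$.

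Conversely, the term $\mathcal P=\{I\}$ has a positive coefficient, and all other terms involve smaller sets. By induction on $|I|$, $P_\Theta$ determines $Q_\Theta$. Together with Steps 1 and 2, this proves the equivalence in Theorem \ref{thm:time}. The last assertion of the theorem follows, because a competing latent class parameter $(\bar\nu,\bar\Lambda)$ yields the member $(\V,\bar\Lambda,\alpha_0\bar\nu)$ of $\mathcal L$.

\medskip
For Corollary \ref{cor:time} we use two results of \citet{vandermeulen2019}. For positive weights $\nu_k$ and distinct probability measures $\mu_k$, the mixture $\sum_{k\le K}\nu_k\mu_k^{\otimes T}$ determines its mixing measure, among those with at most $K$ atoms, if $T\ge2K-1$. It also does so if $T\ge3$ and the $\mu_k$ are linearly independent. Membership in $\mathcal L$ implies $T\ge3$, and $\mu_k$ determines its marginals $\lambda_{j,k}$. The corollary now follows from Theorem \ref{thm:time}. \qed

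\end{document}
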